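# Almost Linear Coordinate Complexity for Pseudomonotone Variational Inequality Problems of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities on a product of closed convex sets in $\mathbb R^d$. The operator is $L$-Lipschitz and has a Minty solution with coordinates bounded by $R$; this covers every solvable Lipschitz pseudomonotone problem. Each coordinate of the operator depends on a known set of variables, and the resulting graph has bounded treewidth, as it does for banded operators. We prove that a randomized scheme finds a point with residual at most $\varepsilon$ using an expected $d^{1+o(1)}\log^3(dLR/\varepsilon)$ evaluations of single coordinates, without knowing $L$ or $R$. At least $d$ evaluations are necessary, while cutting-plane methods use about $d^2$. No splitting of the operator into monotone terms is assumed. Under the Minty condition, we also show that methods which always evaluate the whole operator need $\Omega(d^2)$ coordinate evaluations, even on a bidiagonal family. Only evaluations are counted: the scheme is obtained through the minimax theorem, and we do not bound its running time.

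**Keywords:** variational inequality problem; pseudomonotone operator; Minty condition; self-adaptive scheme; oracle complexity; treewidth

**MSC:** 47J20; 65K15; 90C33; 90C60

## 1. Introduction

Let $E\subset\mathbb R^d$ be nonempty, closed and convex, and let $A:E\to\mathbb R^d$. Our subject is the number of evaluations of $A$ needed to approximate a point $\breve u\in E$ with

$$\langle A\breve u,u-\breve u\rangle\ge0\qquad\forall u\in E.\tag{1}$$

Accuracy is measured by $\operatorname{res}(u)=\operatorname{dist}(0,Au+\mathcal N_E(u))$, where $\mathcal N_E$ is the normal cone.

The extragradient method [2], its subgradient variant [3] and their self-adaptive versions [4] are standard tools for (1). Abubakar, Kumam, ur Rehman and Ibrahim [1] combined these ideas with inertia. They sought a fast scheme for pseudomonotone operators that does not rely on the Lipschitz constant $L$. An adaptive step size removes the need to know $L$, but the usual complexity bounds still grow polynomially with $L/\varepsilon$ [5].

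The second test problem in [1], due to Sun [6], has a feature that this theory does not use: its $i$-th coordinate involves only $u_{i-1},u_i,u_{i+1}$. Such locality is typical of discretized one-dimensional problems and of games on trees. It makes a single coordinate of $A$ the natural unit of cost.

Our scheme evaluates selected coordinates of the map

$$\bar x=P_E(x-\lambda Ax),\qquad Bx=x-\bar x-\lambda(Ax-A\bar x).\tag{2}$$

This is Tseng's direction [7]. It equals $\lambda A\bar x$ plus the normal vector of the half-space used in [1,3].

The closest earlier results fall into three groups.

- Block-coordinate methods for Minty-type problems [8,9] have cheap iterations. Their bounds are polynomial in $1/\varepsilon$ or in a condition number.
- Anagnostides, Farina, Sandholm and Zhang [10] obtained logarithmic dependence on $L/\varepsilon$ under the Minty condition, by using an extragradient step as a strict cut. We borrow that idea. The best cutting-plane methods need about $d$ such cuts (compare [11]), and hence about $d^2$ coordinate evaluations.
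- Dong, Jiang, Lee, Padmanabhan and Ye [12] minimize a sum of convex functions of few variables with nearly linearly many queries. Their method runs in polynomial time and needs no bound on treewidth, but every term must be convex and separately observable. A pseudomonotone operator comes with no such terms. It satisfies one global inequality, whose local summands can have either sign.

Can a local pseudomonotone problem be solved to high accuracy at a cost close to that of evaluating its operator once? We show that it can when the treewidth is bounded. Suppose that $E$ is a product set, that $A$ is $L$-Lipschitz with a Minty solution in $[-R,R]^d$, and that its known dependency pattern has treewidth at most $k$. Then a randomized scheme reaches residual $\varepsilon$ with

$$k^5\,d\,\exp\!\big(O(\sqrt{\log d\,\log\log d})\big)\,\log^3(dLR/\varepsilon)\tag{3}$$

coordinate evaluations in expectation. To our knowledge, this is new even for monotone tridiagonal operators.

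The scheme keeps a probability distribution for the solution and evaluates $B$ near its mean. It re-evaluates a part of $B$ only when the corresponding local marginal has changed noticeably, which happens few times. The difficulty is to force such changes cheaply. We do this with extra steps confined to subtrees of a nested dissection [13]. Their analysis uses points glued together from earlier evaluations, at which $B$ is known without further cost. Bayesian arguments of this general kind come from bandit theory [14,15], and lazy updates on an elimination tree were used for explicitly given linear programs in [16].

Section 2 collects definitions and standard facts. Section 3 describes and analyzes the scheme. Section 4 gives examples and lower bounds.

## 2. Preliminaries

Throughout, $d\ge16$, $0<\varepsilon\le1$, and $\|\cdot\|$ is the Euclidean norm. We write $\Xi(d)=\exp(C_0\sqrt{\log d\,\log\log d})$, where the absolute constant $C_0$ may increase from one statement to the next.

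**Definition 1.** The operator $A$ is *pseudomonotone* if $\langle Au,u'-u\rangle\ge0$ implies $\langle Au',u'-u\rangle\ge0$ for $u,u'\in E$. A point $\breve u\in E$ is a *Minty solution* if $\langle Au,u-\breve u\rangle\ge0$ for all $u\in E$.

Every solution of a pseudomonotone problem is therefore a Minty solution.

**Definition 2.** A *pattern* is a family of index sets $J_i\ni i$, $1\le i\le d$. A map *follows* the pattern if its $i$-th coordinate depends only on the variables in $J_i$. The graph of the pattern joins two indices when some $J_i$ contains both.

The pattern has *treewidth* at most $k$ if there is a tree of index sets, called bags, with three properties: each bag has at most $k+1$ elements, the bags cover all vertices and edges, and the bags containing any given index form a connected subtree. It has *bandwidth* $b$ if $J_i\subset[i-b,i+b]$ for all $i$. Its treewidth is then at most $2b$.

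**Lemma 1.** *The projection $P_E$ is nonexpansive, and $x-P_Ex\in\mathcal N_E(P_Ex)$.*

**Lemma 2** ([17]). *In a graph of treewidth at most $k$, every clique lies in a bag. Every nonempty vertex set $X$ has a nonempty subset $I$, with $|I|\le k+1$, such that each component of the graph induced on $X\setminus I$ has at most $|X|/2$ vertices.*

Applying Lemma 2 recursively to the components gives a rooted *elimination tree* $\mathcal T$. Its nodes $v$ carry nonempty sets $I_v$ that partition the coordinates, and each $J_i$ lies on a path from the root. We use the following notation.

- $j(v)$ is the level of $v$. The root has level $1$, and $j(v)\le H:=1+\lfloor\log_2d\rfloor$.
- $T_v$ is the subtree rooted at $v$, and $D_v$ is its set of coordinates.
- $U_v$ is the set of coordinates on the path from the root to $v$, and $U_v^-=U_v\setminus I_v$. We put $h=\max_v|U_v|\le(k+1)H$.
- $\nu(i)$ is the deepest node meeting $J_i$, so that $i\in J_i\subset U_{\nu(i)}$.
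- $w(\mathcal D)=\#\{i:\nu(i)\in\mathcal D\}$ for a set $\mathcal D$ of nodes, and $w_v=w(T_v)$.

Changing a point on $D_v$ affects at most $w_v$ coordinates of a map that follows the pattern. Also $w_v\ge1$ and $\sum_vw_v\le Hd$. A set of nodes is *closed* if it contains all descendants of its elements.

**Lemma 3** (minimax principle [18]). *Consider finitely many instances and finitely many deterministic algorithms. Suppose that, for every distribution on the instances, some algorithm has expected cost at most $C$. Then some randomized algorithm has expected cost at most $C$ on every instance.*

## 3. A Self-Adaptive Coordinate Scheme for the Variational Inequality Problem

**Assumption 1.**

**A1** The coordinates are partitioned into blocks, and $E$ is a product of nonempty closed convex sets, one for each block.

**A2** $A$ is $L$-Lipschitz on $E$ and has a Minty solution $\breve u$ with $\|\breve u\|_\infty\le R$, where $L,R\ge1$.

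**A3** $A$ follows a known pattern of treewidth at most $k$, where $k\ge1$. Each $J_i$ is a union of blocks and has at most $\Delta\le k+1$ elements.

An *evaluation* returns one coordinate of $A$ at a chosen point of $E$. We extend $A$ to $\mathbb R^d$ as $A\circ P_E$, which preserves both $L$ and the pattern.

**Lemma 4.** *Under Assumption 1, with $\lambda=1/(2L)$, the map (2) satisfies*

$$\langle Bx,x-\breve u\rangle\ge\tfrac12\|Bx\|^2,\qquad\operatorname{res}(\bar x)\le2L\|Bx\|\qquad(x\in\mathbb R^d).$$

*One coordinate of $B$ costs at most $\Delta+1$ evaluations, and $B$ follows a pattern of treewidth less than $(k+1)\Delta$.*

**Proof.** By Lemma 1, $Bx\in\lambda A\bar x+\mathcal N_E(\bar x)$. This gives the residual bound and $\langle Bx,\bar x-\breve u\rangle\ge0$. Moreover,

$$\langle Bx,x-\bar x\rangle-\tfrac12\|Bx\|^2=\tfrac12\big(\|x-\bar x\|^2-\lambda^2\|Ax-A\bar x\|^2\big)\ge0.$$

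Adding these two inequalities proves the first assertion.

Computing $B_i(x)$ requires $A_l(x)$ for $l\in J_i$, and then $A_i(\bar x)$. So $B$ follows the pattern $J_i'=\bigcup_{l\in J_i}J_l$. Replace every bag $X$ by $\bigcup_{l\in X}J_l$. Each $J_i'$ lies in a new bag. The new bags containing $i$ are connected, because every $l$ with $i\in J_l$ shares an old bag with $i$. □

We now consider any map $B:\mathbb R^d\to\mathbb R^d$ that follows a known pattern with elimination tree $\mathcal T$ and satisfies

$$\langle Bx,x-y^\circ\rangle\ge\tfrac12\|Bx\|^2\quad\text{for all }x,\qquad\text{for some }y^\circ\in[-1,1]^d.\tag{4}$$

We seek $x$ with $\|Bx\|\le\varepsilon$. Until Theorem 2, evaluations refer to coordinates of $B$.

### 3.1. A Finite Bayesian Model

Fix the parameters

$$K=e^{\sqrt{\log d\log\log d}},\qquad\beta=\frac1{2H^3(200H^2)^{\lfloor\log_Kd\rfloor}},\qquad\rho=\frac{\beta^2}{10^5H^2},\qquad\delta=\frac\rho{5H},$$

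$$\eta=\frac1{6H},\qquad\Theta=\frac{10H}\beta,\qquad\kappa=\frac1{\lceil1024d/\varepsilon^2\rceil},\qquad\gamma=\frac{\varepsilon^2}{64},\qquad\theta=\frac{\kappa\delta}d.$$

Note that $K$, $1/\beta$ and $1/\delta$ are at most $\Xi(d)$.

Evaluations are restricted to the grid $\mathcal G=[-2,2]^d\cap\eta\theta\mathbb Z^d$. On it, (4) gives $\|Bx\|\le6\sqrt d$. Round $y^\circ$ and all answers to the nearest multiples of $\kappa$, obtaining $\tilde y$ and $\tilde B$. Only finitely many pairs $(\tilde B|_{\mathcal G},\tilde y)$ arise, and we call them instances.

Call $x\in\mathcal G$ *good* if $\|\tilde Bx\|\le\varepsilon/2$. A good point has $\|Bx\|\le\varepsilon$. If $x$ is not good, then $\|Bx\|\ge\varepsilon/4$. In that case every $y=\tilde y+\kappa\xi$ with $\xi\in\{\pm1\}^d$ satisfies

$$\langle\tilde Bx,x-y\rangle\ge\varepsilon^2/32-4\kappa d-12\kappa d\ge\gamma.$$

From now on we write $B$ for $\tilde B$, so that $\|Bx\|\le7\sqrt d$ on $\mathcal G$.

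An evaluation is identified with the pair $(i,x|_{U_{\nu(i)}})$ and is never repeated. A point is *known* if all its $d$ pairs have been evaluated, possibly at different times. The algorithm stops as soon as some known point is good. While it runs, therefore,

$$\psi(x):=\langle Bx,x-y\rangle\ge\gamma\qquad\text{for every known }x.\tag{5}$$

There are finitely many such deterministic algorithms. By Lemma 3, we may fix a prior on the instances and bound the expected cost under that prior.

Take $\xi$ uniform and independent of the instance, and put $y=\tilde y+\kappa\xi$. Let $\mathbb E_t$ be conditional expectation given the answers received by time $t$, and let $m_t=\mathbb E_ty$. For a vector $\ell$ and a random variable $f$, define

$$r_t(\ell)=\mathbb E_t|\langle\ell,y-m_t\rangle|,\qquad M_t(f)=\mathbb E_t[f(y-m_t)],$$

$$|x|_{v,t}=\max\{\langle\ell,x\rangle:\operatorname{supp}\ell\subset U_v,\ r_t(\ell)\le1\}.$$

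Averaging over one sign $\xi_i$ gives $r_t(\ell)\ge\kappa\|\ell\|_\infty$. Also $\|y-m_t\|_\infty\le3$. Hence

$$\tfrac13\|x|_{U_v}\|_\infty\le|x|_{v,t}\le\|x\|_1/\kappa.\tag{6}$$

The convex set $\{M_t(f)|_{U_v}:|f|\le1\}$ has support function $r_t$. This yields the following property.

**(Z)** *The number $|x|_{v,t}$ is the least value of $\sup|f|$ among all $f$ with $M_t(f)=x$ on $U_v$. It is attained by a function of $y|_{U_v}$.*

We also use the global norm $\|x\|_t=\max_v|x|_{v,t}/j(v)$. By linear programming duality, its dual norm is

$$N_t(g)=\min\Big\{\sum_vj(v)r_t(\ell_v):\ \sum_v\ell_v=g,\ \operatorname{supp}\ell_v\subset U_v\Big\}.\tag{7}$$

Fix a node $v$, and let $\pi_t$ be the posterior law of $z=(1,y|_{U_v})$. For a measure $\pi$, write $\pi|\ell|=\sum_z\pi(z)|\langle\ell,z\rangle|$. We say that $v$ *moves* at time $t$ if

$$|\pi_t-\pi_\tau|\,|\ell|>\tfrac\delta3\,\pi_\tau|\ell|\qquad\text{for some }\ell,$$

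where $\tau$ is the time of its previous move, initially $0$. A move of $v$ *refreshes* every node of $T_v$.

If $v$ does not move in $(t,t']$, comparison with $\pi_\tau$ gives

$$|\pi_t-\pi_{t'}|\,|\ell|\le\delta\min\{\pi_t|\ell|,\pi_{t'}|\ell|\}\qquad\text{for all }\ell.\tag{8}$$

Apply (8) to the affine functions $\langle\ell,y-m_{t'}\rangle$. For every function $f$ of $y|_{U_v}$ with $|f|\le1$, we obtain

$$|m_t-m_{t'}|_{v,t'}\le\delta,\qquad|M_t(f)-M_{t'}(f)|_{v,t'}\le2\delta,\qquad|\cdot|_{v,t'}\le(1+2\delta)|\cdot|_{v,t}.\tag{9}$$

**Lemma 5.** *For any algorithm, each node moves $O(h^2\delta^{-2}\log^2(1/\kappa))$ times in expectation.*

**Proof.** The vector $z$ has $n\le h+1$ entries and takes values in a set $\mathcal Z$ of size at most $(3/\kappa)^h$. Put $\kappa_1=\kappa/(4h)$. Every posterior satisfies

$$\kappa_1\|\ell\|_1\le\pi|\ell|\le2\|\ell\|_1.$$

Indeed, averaging over $\xi$ bounds each nonconstant coefficient of $\ell$ by $\pi|\ell|/\kappa$. The constant coefficient is then at most $(1+2h/\kappa)\pi|\ell|$.

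Set $p_0=\kappa_1/(4|\mathcal Z|)$, $\alpha=1/\log(1/p_0)$ and $\varphi(p)=p+\alpha p\log(1/p)$. Then $p\le\varphi(p)\le2\max\{p,p_0\}$ on $[0,1]$. So the norm $\|\ell\|_\pi=\sum_z\varphi(\pi(z))|\langle\ell,z\rangle|$ lies between $\pi|\ell|$ and $3\pi|\ell|$. Define

$$\Phi(\pi)=\min_{\ell_1,\dots,\ell_n}\Big\{\sum_i\|\ell_i\|_\pi-\log|\det(\ell_1,\dots,\ell_n)|\Big\}.$$

Optimizing the lengths shows that a minimizer consists of unit vectors with maximal determinant, that is, an Auerbach basis. This determinant lies between $6^{-n}$ and $\kappa_1^{-n}$. Thus $\Phi$ ranges over an interval of length $n\log(6/\kappa_1)$. By Cramer's rule, $c(z)=\sum_i|\langle\ell_i,z\rangle|$ satisfies $|\langle\ell,z\rangle|\le\|\ell\|_\pi c(z)$ for all $\ell$.

Let $\pi$ be the law at the initial time or at a move, and take the minimizing basis for $\pi$. Let $\pi'$ be the law at the next move, or at the end of the run if there is none. Put $\mathsf H=\sum_zc(z)(\sqrt{\pi'(z)}-\sqrt{\pi(z)})^2$. For $p>0$,

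$$\varphi(p')\le\varphi(p)+\varphi'(p)(p'-p)-\alpha(\sqrt{p'}-\sqrt p)^2.$$

Since the posteriors form a martingale, conditional expectation at the earlier time gives

$$\mathbb E\,\Phi(\pi')\le\Phi(\pi)-\alpha\,\mathbb E\,\mathsf H.$$

Suppose a move occurs, and normalize its witness by $\pi|\ell|=1$. Then $|\langle\ell,z\rangle|\le3c(z)$. Use $|p'-p|\le(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,|\sqrt{p'}-\sqrt p|$ and the Cauchy–Schwarz inequality to get

$$\delta/3<3\mathsf H+2\sqrt{3\mathsf H}.$$

Hence $\mathsf H\ge\delta^2/243$. Summing over the moves bounds their expected number by $243\,n\log(6/\kappa_1)/(\alpha\delta^2)$. Finally, $1/\alpha=O(h\log(1/\kappa))$. □

The next lemma follows a moving target while changing few coordinates.

**Lemma 6.** *Let either $s$ be the root and $\zeta_t=m_t$, or let $\zeta_t=M_t(f)$, where $f$ is a function of $y|_{U_s}$, $|f|\le1$ and $\zeta_\tau=0$ on $U_s^-$. From time $\tau$ one can maintain a tracker $q(t)\in\theta\mathbb Z^d$, supported on $D_s$, such that*

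$$|q(t)-\zeta_t|_{v,t}\le\rho\qquad(v\in T_s).$$

*Its coordinates in $I_v$ change only when $v$ is refreshed. This holds throughout the run in the first case, and until $s$ is refreshed in the second.*

**Proof.** We maintain the stronger bound $5j(v)\delta$. To build $q$ on a subtree $T_v$ at time $t$, use (Z) and the bound at the parent of $v$ to choose $f'$ with

$$|f'|\le5(j(v)-1)\delta,\qquad M_t(f')=q-\zeta_t\ \text{ on }U_v^-.$$

For $v=s$ take $f'=0$. On $D_v$, let $q$ be $\zeta_t+M_t(f')$ rounded to $\theta\mathbb Z^d$. By (Z) and (6), $|q-\zeta_t|_{v',t}\le(5j(v)-4)\delta$ for every $v'\in T_v$. Until $v'$ is next refreshed, (9) keeps this error below

$$(1+2\delta)(5j(v)-4)\delta+2\delta\le5j(v')\delta.$$

Perform this construction on $T_s$ initially, and afterwards on the subtree of each topmost moving node. □

We now choose the direction of an extra step. Property (iii) below says that a much cheaper set of nodes carries little of its value.

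**Lemma 7.** *Fix $t$ and $g\ne0$. Let $(\ell_v)$ attain (7), and put $r(\mathcal D)=\sum_{v\in\mathcal D}r_t(\ell_v)$. There are a set $S$ of nodes on one level and functions $f_s$ of $y|_{U_s}$, $s\in S$, with the following properties. Write*

$$a=\sum_{s\in S}\sum_{v\in T_s}\langle\ell_v,M_t(f_s)\rangle,\qquad c=\sum_{s\in S}w_s.$$

*(i) $|f_s|\le1$, and $M_t(f_s)=0$ on $U_s^-$.*

*(ii) $\beta N_t(g)\le a\le r(\mathcal T)\le N_t(g)$.*

*(iii) Every closed set $\mathcal D$ with $w(\mathcal D)\le c/K$ satisfies $r(\mathcal D)\le a/100$.*

**Proof.** Let $\mu_i$ be the maximum of $r(\mathcal D)$ over closed sets with $w(\mathcal D)\le dK^{-i}$. Then $\mu_0=r(\mathcal T)\ge N_t(g)/H$, and $\mu_i=0$ for $i>\log_Kd$. Take the first $i$ with $\mu_{i+1}\le\mu_i/(200H^2)$. It satisfies $\mu_i\ge2H^2\beta N_t(g)$. Let $\mathcal D_*$ attain $\mu_i$.

Choose $x$ with $\|x\|_t\le1$ and $\langle g,x\rangle=N_t(g)$. Equality in (7) forces $\langle\ell_v,x\rangle=j(v)r_t(\ell_v)$ for every $v$. By (Z), there are functions $\phi_v$ of $y|_{U_v}$ with $|\phi_v|\le j(v)$ and $M_t(\phi_v)=x$ on $U_v$. Let $p(v)$ be the parent of $v$, and put $\phi_{p(\mathrm{root})}=0$. The functions

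$$f_v=(\phi_v-\phi_{p(v)})/(2H)$$

satisfy (i). For $v\in\mathcal D_*$, let $s(v)$ be its highest ancestor in $\mathcal D_*$, possibly $v$ itself. Telescoping along the path from $s(v)$ to $v$ gives

$$\sum_{s\in\mathcal D_*}\sum_{v\in T_s}\langle\ell_v,M_t(f_s)\rangle=\frac1{2H}\sum_{v\in\mathcal D_*}\langle\ell_v,M_t(\phi_v-\phi_{p(s(v))})\rangle\ge\frac{\mu_i}{2H}.$$

The inequality holds because $|\phi_{p(s(v))}|\le j(v)-1$.

Some level $S$ of $\mathcal D_*$ therefore has $a\ge\mu_i/(2H^2)$. This proves the first inequality in (ii), and the other two are immediate. Since $c\le dK^{-i}$, every set in (iii) has $r(\mathcal D)\le\mu_{i+1}\le a/100$. □

### 3.2. The Algorithm

The algorithm keeps a tracker $x^0(t)$ for $m_t$ and a stack of *entries*. Each entry $P$ has a chain $\mathcal C(P)$ of entries and a point $X_P(t)$. The bottom entry $P_0$ has an empty chain, and its point is $x^0(t)$.

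Any other entry $P$ is created at a time $\tau_P$, on top of an entry $P^-$. Its *anchor* is $x_P=X_{P^-}(\tau_P)$, and $g_P=Bx_P$. Lemma 7, applied to $g_P$, supplies vectors $\ell_v^P$, a set $S_P$ on a level $j_P$, functions $f_s$, and numbers $a_P$ and $c_P$.

For each $s\in S_P$, the entry starts a tracker $q_s$ for $M_t(f_s)$. The node $s$ is *alive* for $P$ until it is first refreshed, after which $q_s=0$. Put $q^P=\sum_{s\in S_P}q_s$ and

$$\mathcal C(P)=\{Q\in\mathcal C(P^-):j_Q<j_P\}\cup\{P\},\qquad X_P(t)=x^0(t)-\eta\sum_{Q\in\mathcal C(P)}q^Q(t).$$

The levels in a chain are distinct, so a chain has at most $H$ members. Since $|q^Q|_{v,t}\le1+\rho$ for every $v$, we have $|X_P-m_t|_{v,t}\le1/3$. By (6), $X_P\in\mathcal G$.

By induction, for $Q\in\mathcal C(P)$ the members of $\mathcal C(P)$ of level at most $j_Q$ form $\mathcal C(Q)$. This has two consequences.

**(F1)** $\mathcal C(P)\setminus\{P\}$ is the chain of a lower entry. The point $X_P$ differs from the point of that entry only on $\bigcup_{s\in S_P}D_s$.

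**(F2)** If $Q\in\mathcal C(P)$ and $s$ is alive for $Q$, then $X_P(t)=x_Q$ on $U_s^-$. Indeed, both are formed there from the same trackers, and no ancestor of $s$ has been refreshed since $\tau_Q$.

For a known point $x$, put $\sigma_t(x)=\mathbb E_t\psi(x)=\langle Bx,x-m_t\rangle$. For an entry $Q\ne P_0$, define

$$G_Q(t)=\sum_v\mathbb E_t|\langle\ell_v^Q,y-m_{\tau_Q}\rangle|,\qquad W_Q(t)=HG_Q(t)+\sigma_t(x_Q),$$

$$Y_Q(t)=\langle g_Q,q^Q(t)\rangle-3\sigma_t(x_Q)-2\rho N_t(g_Q).$$

From time $\tau_Q$, the processes $G_Q$, $\sigma_t(x_Q)$ and $W_Q$ are nonnegative martingales. Since $r_t(\ell)\le2\mathbb E_t|\langle\ell,y-m_{\tau_Q}\rangle|$, we have

$$N_t(g_Q)\le2HG_Q(t),\qquad Y_Q(t)\ge-3W_Q(t).\tag{10}$$

An entry $P\ne P_0$ *passes the test* at time $t$ if

$$\sum_{Q\in\mathcal C(P)}Y_Q(t)\ge a_P/2\qquad\text{and}\qquad\sum_{Q\in\mathcal C(P)}W_Q(t)\le\Theta a_P.\tag{11}$$

---

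**Algorithm 1.** Coordinate scheme for a given prior.

**Initialization:** Set $t=0$, build $x^0$, and place $P_0$ on the stack.

**Step 1.** Increase $t$. Make all evaluations still missing at the points of the stack entries. If some known point is good, return it.

**Step 2.** If some node moves, update all trackers and go to Step 1.

**Step 3.** Let $P$ be the top entry. If $P\ne P_0$ and (11) fails, remove $P$. Otherwise create a new entry on top of $P$. Go to Step 1.

---

The following inequality is the central estimate. It is where locality and the global inequality (5) are combined.

**Lemma 8.** *At Step 3, the point $X=X_P(t)$ of the top entry satisfies*

$$\sigma_t(X)+2\eta\sum_{Q\in\mathcal C(P)}Y_Q(t)\le3\rho N_t(BX).\tag{12}$$

**Proof.** Put $g=BX$ and fix $Q\in\mathcal C(P)$. For each node $s$ alive for $Q$, define the affine function

$$\omega_s(y)=\sum_{i:\,\nu(i)\in T_s}\big[g_i(X_i-y_i)-g_{Q,i}(x_{Q,i}-y_i)\big].$$

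Let $I$ be any set of alive nodes. Exchange the coordinates of $X$ and $x_Q$ on $\bigcup_{s\in I}D_s$. By (F2), each of the two resulting points agrees with $X$ or with $x_Q$ on every set $U_{\nu(i)}$. Both are therefore known, and (5) gives

$$\psi(x_Q)+\sum_{s\in I}\omega_s\ge0,\qquad\psi(X)-\sum_{s\in I}\omega_s\ge0.$$

For each $y$, use the negative terms in the first inequality and the positive terms in the second. Taking expectations yields

$$\sum_s\mathbb E_t|\omega_s|\le\sigma_t(X)+\sigma_t(x_Q).\tag{13}$$

The tracker $q_s$ vanishes on $U_s^-$. By Lemma 6 and (Z), there is $f_s'$ with $|f_s'|\le\rho$ and $M_t(f_s')=M_t(f_s)$ on $U_s^-$. Put $F_s=f_s-f_s'$. Then $M_t(F_s)$ vanishes on $U_s^-$. Let $e_s$ be its restriction to $D_s$, extended by zero.

The indices with $\nu(i)\in T_s$ include $D_s$ and lie in $D_s\cup U_s^-$. Consequently,

$$|\langle g-g_Q,e_s\rangle|=|\operatorname{Cov}_t(F_s,\omega_s)|\le2(1+\rho)\mathbb E_t|\omega_s|\le3\,\mathbb E_t|\omega_s|.$$

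For $v\in T_s$, we have $q_s-e_s=(q_s-M_t(f_s))+M_t(f_s')$ on $U_v$. For other $v$, the vector $q_s-e_s$ vanishes on $U_v$. The subtrees are disjoint, so $\|q^Q-\sum_se_s\|_t\le2\rho$. Together with (13), this proves

$$\langle g,q^Q\rangle\ge Y_Q-3\sigma_t(X)-2\rho N_t(g).$$

Finally, $\|x^0-m_t\|_t\le\rho$ and $\eta|\mathcal C(P)|\le1/6$. Hence

$$\sigma_t(X)=\langle g,x^0-m_t\rangle-\eta\sum_Q\langle g,q^Q\rangle\le\tfrac43\rho N_t(g)-\eta\sum_QY_Q+\tfrac12\sigma_t(X).$$

Rearranging gives (12). □

### 3.3. Complexity Analysis

**Theorem 1.** *Fix a pattern and an elimination tree for it with at most $H$ levels and $|U_v|\le h$ for all $v$. There is a randomized algorithm with the following property. For every map $B$ that follows the pattern and satisfies (4), it always returns $x$ with $\|Bx\|\le\varepsilon$. Its expected number of coordinate evaluations is at most*

$$h^2\,d\,\Xi(d)\log^3(d/\varepsilon).$$

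**Proof.** By Section 3.1, it suffices to analyze Algorithm 1 under an arbitrary prior. Consider an entry $P$ created at time $\tau$. Write $a=a_P$, $G=G_P$, $\ell_v=\ell_v^P$, and

$$Z(t)=\sigma_t(x_P)+2\rho HG(t)+\sum_{Q\in\mathcal C(P)\setminus\{P\}}W_Q(t).$$

This is a nonnegative martingale. We proceed in four claims.

**Claim I:** *We have $G(\tau)\le a/\beta$ and $Z(\tau)\le0.002a$. The stack height is at most $\bar n=O(\log(d/\varepsilon))$.*

The first bound is Lemma 7(ii). The entry $P^-$ is either $P_0$ or has just passed the test. So (5) and (12) give

$$\gamma\le\sigma_\tau(x_P)\le3\rho N_\tau(g_P)\le3\rho a/\beta.$$

In particular $a\ge\gamma$. If $P^-\ne P_0$, then (11) and (12) also give $N_\tau(g_P)\ge a_{P^-}/(18H\rho)$. Thus

$$a\ge\frac{10^5H}{18\beta}\,a_{P^-},\qquad\sum_{Q\in\mathcal C(P)\setminus\{P\}}W_Q(\tau)\le\Theta a_{P^-}\le0.0018a.$$

The other two terms of $Z(\tau)$ total at most $5\cdot10^{-5}a$.

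The numbers $a_P$ more than double at each step up the stack. By (6), they are at most $N_\tau(g_P)\le21Hd$. This bounds the height.

**Claim II:** *Suppose that $P$ fails the test at time $T$. Let $\mathcal D$ be the closed set of nodes refreshed in $(\tau,T]$, and assume $w(\mathcal D)\le c_P/K$. Then*

$$a\le7\big(G_{\mathcal D}+Z(T)\big)+HG(T)/\Theta,\qquad\text{where }G_{\mathcal D}=\sum_{v\in\mathcal D}\mathbb E_T|\langle\ell_v,y-m_\tau\rangle|.\tag{14}$$

If the second condition in (11) fails, (14) is immediate. To treat the first, expand

$$\langle g_P,q^P(T)\rangle=\sum_{s\in S_P\setminus\mathcal D}\ \sum_{v\in T_s}\langle\ell_v,q_s(T)\rangle.$$

For $v\notin\mathcal D$, the tracker has not changed on $U_v$. The corresponding term is at least $\langle\ell_v,M_\tau(f_s)\rangle-\rho r_\tau(\ell_v)$. For $v\in\mathcal D$, the term is at least

$$-(1+\rho)r_T(\ell_v)\ge-3\,\mathbb E_T|\langle\ell_v,y-m_\tau\rangle|.$$

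Lemma 7(iii) now gives

$$\langle g_P,q^P(T)\rangle\ge a-a/100-\rho G(\tau)-3G_{\mathcal D}.$$

Using (10) and Claim I, we obtain

$$\sum_{Q\in\mathcal C(P)}Y_Q(T)\ge0.98a-3\big(G_{\mathcal D}+Z(T)\big).$$

If the left side is below $a/2$, then $G_{\mathcal D}+Z(T)>0.16a$, which proves (14).

This also shows that the algorithm terminates. If the posterior has not changed since $\tau$, then $\mathcal D$ is empty and the right side of (14) is at most $0.114a$. So $P$ passes the test. During a period without new evaluations, newly created entries are therefore never removed. By Claim I, such a period is finite. There are only finitely many possible evaluations, so the run ends. Its length is bounded, and optional stopping applies below.

**Claim III:** *Let $T$ be the time at which $P$ is removed or the run ends, whichever is first. Call $P$ paid if the run ends with $P$ on the stack, or if the nodes refreshed in $(\tau,T]$ have weight greater than $c_P/K$. Conditionally on the past at time $\tau$, the probability $p$ that $P$ is paid is at least $\beta/10$.*

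If $P$ is unpaid, (14) holds. For $v\notin\mathcal D$, inequality (8) gives

$$\mathbb E_T|\langle\ell_v,y-m_\tau\rangle|\ge(1-\delta)r_\tau(\ell_v).$$

Hence, on the unpaid event,

$$G_{\mathcal D}\le G(T)-(1-\delta)\big(G(\tau)-a/100\big).$$

Since $G$ is a nonnegative martingale,

$$\mathbb E_\tau[G_{\mathcal D};\,P\text{ unpaid}]\le pG(\tau)+\delta G(\tau)+a/100\le(p/\beta+0.011)a.$$

Take expectations in (14) over the unpaid event and use Claim I. This gives

$$1-p\le7(p/\beta+0.013)+0.1.$$

Therefore $8p/\beta\ge0.8$, as claimed.

**Claim IV:** *The expected number of evaluations obeys the stated bound.*

Let $\Omega$ be the sum of $w_v$ over all moves of all nodes. By Lemma 5,

$$\mathbb E\,\Omega=O\big(Hd\,h^2\delta^{-2}\log^2(1/\kappa)\big).$$

The first point costs $d$ evaluations. A move of $v$ costs at most $w_v$ for each stack entry. By (F1), creating $P$ costs at most $c_P$. Removing an entry costs nothing. The total is thus at most $d+\bar n\Omega+\sum_Pc_P$.

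Every move occurs during the lifetime of at most $\bar n$ entries, and at most $\bar n$ entries remain at the end. Since $c_P\le d$,

$$\sum_{P\text{ paid}}c_P\le\bar n(K\Omega+d).$$

The number $c_P$ is determined when $P$ is created. Claim III therefore gives

$$\mathbb E\sum_Pc_P\le\frac{10\,\bar n}\beta\,(K\,\mathbb E\,\Omega+d).$$

The factors $H$, $K$, $1/\beta$ and $1/\delta$ are absorbed into $\Xi(d)$. Both $\bar n$ and $\log(1/\kappa)$ are $O(\log(d/\varepsilon))$. Lemma 3 completes the proof. □

**Remark 1.** Condition (4) says exactly that $\|(I-B)x-y^\circ\|\le\|x-y^\circ\|$ for all $x$. Theorem 1 thus finds approximate fixed points of local quasi-nonexpansive maps, without assuming continuity.

**Theorem 2.** *Under Assumption 1, there is a randomized algorithm that knows neither $L$ nor $R$, stops almost surely, and returns $u\in E$ with $\operatorname{res}(u)\le\varepsilon$. Its expected number of coordinate evaluations of $A$ is at most*

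$$\Delta^3k^2\,d\,\Xi(d)\log^3(dLR/\varepsilon).$$

*For a pattern of bandwidth $b\ge1$, the factor $\Delta^3k^2$ can be replaced by $b^3$.*

**Proof.** Suppose first that a number $L_*\ge\max\{L,R\}$ is given. Form $B$ with $\lambda=1/(2L_*)$. By Lemma 4, the map $x\mapsto B(L_*x)/L_*$ satisfies (4) and has an elimination tree with $h\le(k+1)\Delta H$. Apply Theorem 1 with accuracy $\varepsilon/(2L_*^2)$. Multiply its output by $L_*$ and compute the point $\bar x$ in (2). This point has residual at most $\varepsilon$.

Each coordinate of $B$ costs at most $\Delta+1$ evaluations of $A$. In the banded case $B$ has bandwidth $2b$, so that $h=O(bH)$ and $\Delta\le2b+1$. This gives both bounds, with $L_*$ in place of $LR$.

To remove $L_*$, try $L_*=(d/\varepsilon)^{2^n}$ for $n=0,1,\dots$. For each $n$, make four independent runs. Abandon a run if it exceeds twice its expected-cost bound or receives answers that fit no instance. Check each output by computing its residual, which takes $d$ evaluations.

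The budget of stage $n$ is proportional to $8^n\log^3(d/\varepsilon)$. Once $L_*\ge\max\{L,R\}$, Markov's inequality shows that each stage fails with probability at most $1/16$. The expected total is therefore a constant multiple of the budget of the first such stage. At that stage, $2^n\log(d/\varepsilon)=O(\log(dLR/\varepsilon))$. □

Since $\Delta\le k+1$, Theorem 2 implies (3).

**Remark 2.** If $\langle Au,u-\breve u\rangle\ge\mu\|u-\breve u\|^2$ on $E$, as for strongly pseudomonotone operators, then $\|u-\breve u\|\le\operatorname{res}(u)/\mu$. The cost of a prescribed distance to the solution then depends on the condition number only through its logarithm.

## 4. Examples and Lower Bounds

**Example 1.** Let $E=[0,1]^d$ and $Au=u-y$, with unknown $y\in\{1/4,3/4\}^d$. An algorithm that always reaches a residual below $1/4$ must evaluate every coordinate. For fixed treewidth, the exponent of $d$ in Theorem 2 is therefore optimal.

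**Example 2.** On $E=\mathbb R^d$, consider the following chain, of the type used in [19]:

$$Au=(u_1-1,\ u_2-u_1,\ \dots,\ u_d-u_{d-1}).$$

This operator is monotone, with $L=2$, $R=1$ and bandwidth $1$. Summing its coordinates gives $\operatorname{res}(u)\ge|1-u_d|/\sqrt d$.

Suppose a method starts at the origin and stays in the span of the operator values it has seen. Each evaluation of $A$ then reaches at most one new coordinate. A residual below $d^{-1/2}$ requires $d$ evaluations of $A$, that is, $d^2$ coordinate evaluations. This applies to Algorithm 1 of [1], whatever its step sizes and inertial parameters.

Under the Minty condition, the span restriction can be removed.

**Theorem 3.** *There is a family of operators on $[0,1]^d$, of bandwidth $1$, satisfying Assumption 1 with $L\le17d^2$ and $R=1$, that has the following property. Every randomized algorithm making fewer than $d$ evaluations of the whole operator has, on some member, probability at most $1/4$ of returning a point with residual at most $1/(65d^2)$.*

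**Proof.** Put $\alpha=1/(16d^2)$ and $\chi(\tau)=\max\{0,1-|\tau|/\alpha\}$. For $y\in[1/4,3/4]^d$, define

$$A_1(u)=u_1-y_1,\qquad A_i(u)=\chi(u_{i-1}-y_{i-1})(u_i-y_i)\quad(i\ge2).$$

Then $L\le1+1/\alpha$. Every term of $\langle Au,u-y\rangle$ is nonnegative, so $y$ is a Minty solution.

Suppose $|u_d-y_d|\ge\alpha$, and let $i$ be the first index with $|u_i-y_i|\ge\alpha/2$. Then $|A_i(u)|\ge\alpha/4$. A normal vector at $u$ has its $i$-th coordinate either zero or of the same sign as $A_i(u)$. Hence $\operatorname{res}(u)\ge1/(64d^2)$.

Choose $y$ uniformly. We may assume that the algorithm makes $d-1$ queries $u^1,\dots,u^{d-1}$ and returns $u^d$. Simulate it by answering query $n$ with

$$(A_1(u^n),\dots,A_n(u^n),0,\dots,0).$$

The simulated point $u^n$ is independent of $y_n,\dots,y_d$. So the probability that $|u_i^n-y_i|<\alpha$ for some $i\ge n$ and some $n$ is at most $4\alpha d^2=1/4$. Outside this event, all simulated answers are correct and $|u_d^d-y_d|\ge\alpha$. Averaging over $y$ proves the theorem. □

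On this family, Theorem 2 uses only $d^{1+o(1)}$ coordinate evaluations. Choosing which coordinates to evaluate thus gives an almost quadratic advantage over every whole-operator method. Theorem 3 concerns the Minty class; we do not claim it for pseudomonotone operators.

## 5. Conclusions

We have shown that Lipschitz variational inequalities on product sets, with a Minty solution and a known pattern of bounded treewidth, can be solved with almost linearly many coordinate evaluations in expectation. This includes solvable Lipschitz pseudomonotone problems with such a pattern. The Lipschitz constant need not be known, and it enters the bound only polylogarithmically, as does the accuracy.

The result is about evaluations alone. Algorithm 1 is explicit for a given prior, but the worst-case algorithm is an optimal strategy in a very large finite game. We do not claim that the powers of $k$ and of the logarithm are optimal. It remains open whether the scheme can be made deterministic or polynomial-time, whether $\Xi(d)$ can be replaced by a power of $\log d$, and whether a similar bound holds for sparse patterns of large treewidth.
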